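# LINEAR PROGRAMMING WITH A SUBLINEAR NUMBER OF BASIS SOLVES PER PHASE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a potential reduction method for linear programs in $n$ variables that accesses the constraint matrix $A$ only by factorizing bases, solving with them, and multiplying by $A$ or $A^T$. It works in exact arithmetic and starts in a wide neighborhood of the central path. Each phase halves the barrier parameter. For every $A$ of full row rank, a randomized version needs $O(\ln n)$ factorizations, $\tilde O(n^{2/3})$ solves and products, and $\tilde O(n^2)$ further arithmetic per phase. This holds with high probability, after a start-up whose length is logarithmic in the norm of one tableau. A deterministic version uses one greedily chosen basis and $\tilde O(\sqrt n+\ln\Delta)$ solves and products per phase, where $\Delta$ is the largest ratio of two basis determinants. When $\ln\Delta=\tilde O(\sqrt n)$, the classical iteration bound of interior point methods therefore also bounds, up to logarithms, the number of simplex-type solves.

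**Key words:** Linear programming, interior point method, active set, basis factorization, rank-one change.

## 1 Introduction

An interior point method halves the duality gap in $O(\sqrt n)$ iterations [16], but each iteration solves normal equations involving every column of the $m\times n$ matrix $A$. The simplex method solves only with square submatrices, which are often much cheaper to factorize. Tone [15] proposed to combine the two. He selects a basis greedily from the smallest slacks and adds constraints by rank-one changes until the potential function falls enough. His analysis allows $n-m$ additions in each iteration, and he left open how the frequency of basis changes trades off against the work.

Later work used the basis as a preconditioner. For the greedy basis, the preconditioned normal matrix has a condition number bounded in terms of $A$ alone [9]. Schork and Gondzio [12] use a basis whose scaled tableau has bounded entries. The trace argument of [14] then gives $\tilde O((mn)^{1/3})$ solves per Newton step. For $m$ proportional to $n$, this is $\tilde O(n^{7/6})$ solves per halving, not counting the search for the basis. Alternatively, one can compute the whole tableau with $\min\{m,n-m\}$ solves and continue with dense algebra. The best dense method takes time $n^{\omega+o(1)}$ per halving [6], where $\omega$ is the matrix multiplication exponent. We know of no earlier bound on basis solves per halving that is sublinear in the dimension.

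The purpose of this paper is to prove two such bounds, under the assumptions of Section 2.

* For every $A$, after a start-up and with high probability, a phase needs $\tilde O(n^{2/3})$ solves and products. This includes all the work of choosing the bases (Theorem 1).
* With the greedy basis, a phase needs one factorization and $\tilde O(\sqrt n+\ln\Delta)$ solves and products. With a supplied basis of maximum volume, the term $\ln\Delta$ disappears (Theorem 2).

Suppose that a factorization costs at most $T_F$, and a solve or product at most $T_S$. The first bound then gives time $\tilde O(T_F+n^{2/3}T_S+n^2)$ per phase. The gain is thus for problems with cheap bases; we claim no faster algorithm for dense problems.

Several ingredients have precedents. Rescaling only a few coordinates goes back to Karmarkar [8], and one matrix is reused for a whole long step in [6]. One-sided proximity measures and related kernel functions appear in [1, 10]. Our selection of constraints is a batched and regularized form of reverse iterative volume sampling [4], and its output is an ultrasparsifier in the sense of [5]. Enlarging a low-rank model whenever an iteration fails is an idea from [7]; we combine it with Wedderburn's rank reduction [2].

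In Section 2 we define the problem and the potential function, and in Section 3 the direction of movement. Section 4 states the algorithm and Section 5 analyzes its convergence. Section 6 gives the active set strategy for general matrices. Section 7 treats the case in which the active set is a single basis.

## 2 Problem and Potential Function

We consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m<n$ and $n$ exceeds an absolute constant. Real arithmetic, including square roots, is exact. The symbol $\tilde O$ hides powers of $\ln n$ only. We access $A$ in two ways.

* A *factorization* takes an ordering of the columns, keeps each column that is independent of those kept before it, and factorizes the resulting basis $A_B$.
* A *basis operation* multiplies a vector by $A$, $A^T$, $A_B^{-1}$ or $A_B^{-T}$, where $A_B$ has been factorized.

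Let $\mathcal N(\mu)$ be the set of feasible pairs $(x,s)$ with

$$x_js_j\ge\mu\quad(j=1,\dots,n),\qquad x^Ts\le 8n\mu .$$

We assume that a pair in $\mathcal N(\mu)$ is given for some $\mu>0$. A *phase* takes $(x^0,s^0)\in\mathcal N(\mu)$ to a pair in $\mathcal N(\mu/2)$.

Within a phase, put $d_j=\sqrt{x_j^0/s_j^0}$, $D=\operatorname{diag}(d)$, $\bar A=AD$, $\bar x=D^{-1}x/\sqrt\mu$ and $\bar s=Ds/\sqrt\mu$. Fix an index set $\beta$, the *active set*, and write

$$(p_j,q_j)=(\bar s_j,\bar x_j)\quad(j\in\beta),\qquad (p_j,q_j)=(\bar x_j,\bar s_j)\quad(j\notin\beta).$$

Let $\mathcal A$ be the $n$-dimensional affine space of pairs $(p,q)$ that come from solutions of the equality constraints, regardless of sign. Any two of its elements satisfy

$$(p-p')^T(q-q')=0. \tag{2.1}$$

The initial pair has $p^0_j=q^0_j\ge1$ and $(p^0)^Tq^0\le8n$. By (2.1), the gap

$$p^Tq=(q^0)^Tp+(p^0)^Tq-(p^0)^Tq^0 \tag{2.2}$$

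is an affine function on $\mathcal A$.

The method has parameters $U$, $\eta_0$ and $\ell$, chosen in one of two ways:

$$\text{(I)}\quad U=n^{2/3},\ \ \eta_0=n^{-1/3},\ \ \ell=0;$$

$$\text{(II)}\quad U=n^{1/2},\ \ \eta_0=n^{-1/2},\ \ \ell=\lfloor\log_2(\sqrt n/\ln n)\rfloor .$$

Put $\eta_1=2^\ell\eta_0$, $\kappa=\eta_1U^2$ and $\tau_0=(\ell+1)U$. In both cases $\eta_1\le1$ and $\eta_0U^2\ge1$.

The state consists of a triple $(P,Q,\tau)$ with $(P,Q)/\tau\in\mathcal A$, together with positive numbers $v_j,w_j,V_j,W_j$ for each $j$. The products $v_jV_j$ and $w_jW_j$ will be lower bounds for $P_j$ and $Q_j$. Initially

$$\tau=\tau_0,\quad(P,Q)=\tau_0(p^0,q^0),\quad v_j=w_j=1,\quad V_j=\eta_0U,\quad W_j=U. \tag{2.3}$$

We write $\eta_j=V_j/W_j$ and $H=\operatorname{diag}(\eta)$. Let $\psi(t)=1/t+t-2$ for $0<t\le1$ and $\psi(t)=0$ for $t\ge1$. Our potential function is

$$F=\frac{P^TQ}{\tau}+\sum_j V_jW_j\,\bigl(\psi(v_j)+\psi(w_j)\bigr). \tag{2.4}$$

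An index $j$ is *full* if $V_jW_j=\kappa$, and *light* otherwise. A light index will always have $W_j=U$ and $\eta_j=2^i\eta_0$ with $0\le i<\ell$. Under (I), every index is full. The numbers attached to an index can be adjusted in two ways.

* A *refill* of a light index to a value $\eta'\in\{2\eta_j,\eta_1\}$ sets $V_j=\eta'U$ and $v_j=w_j=1$. It never increases $F$.
* A *rescaling* applies to a full index with $v_j\le1/8$ and $w_j\ge4v_j$. It replaces $(v_j,w_j,V_j,W_j)$ by $(2v_j,w_j/2,V_j/2,2W_j)$. The symmetric operation applies if $w_j\le1/8$ and $v_j\ge4w_j$.

To *settle* the state is to refill to $2\eta_j$ every light index with $\min\{v_j,w_j\}<1/2$, and then to rescale as long as possible.

**Lemma 1** *A refill made in settling lowers $F$ by at least $\eta_jU^2/2$, where $\eta_j$ is the old value. A rescaling lowers $F$ by at least $\kappa$.*

*Proof.* The first claim follows from $\psi(1/2)=1/2$. For the second, $\psi(v)-\psi(2v)=1/(2v)-v$, while $\psi(w/2)-\psi(w)\le1/w\le1/(4v)$. The difference is at least $1/(4v)-v\ge1$. □

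## 3 Direction of Movement

Let $\|z\|_*^2=\sum_jz_j^2/\eta_j$.

**Lemma 2** *For every $r$ there is exactly one $(p,q)\in\mathcal A$ with $p+Hq=r$. If $(p',q')$ corresponds to $r'$, then*

$$\|p-p'\|_*^2+\|H(q-q')\|_*^2=\|r-r'\|_*^2 .$$

*Proof.* The identity follows from (2.1). It shows that $(p,q)\mapsto p+Hq$ is injective on $\mathcal A$, which has dimension $n$. □

Let $g(t)=-\psi'(t)=\max\{t^{-2}-1,0\}$ and $r_j=V_j(g(v_j)+g(w_j))$. A *direction* is any $(\hat p,\hat q)\in\mathcal A$ with

$$\|\hat p+H\hat q-r\|_*\le1. \tag{3.1}$$

Since $V_jW_j\ge1$, Lemma 2 shows that $\hat p_j/V_j$ and $\hat q_j/W_j$ differ by at most $1$ from their values at the exact solution.

Let $\bar v_j,\bar w_j$ be the positive numbers with

$$\bar v_j-\bar w_j=g(w_j)-g(v_j),\qquad \bar v_j\bar w_j=1/(V_jW_j).$$

Define $\rho_j=\min\{v_j,w_j,1\}$ and

$$\dot v_j=\frac{\hat p_j}{V_j}-\bar v_j,\qquad \dot w_j=\frac{\hat q_j}{W_j}-\bar w_j,\qquad E=\sum_jV_jW_j(\dot v_j^2+\dot w_j^2),$$

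$$\alpha=\min_j\ \min\Bigl\{\frac{\rho_j^3}{64},\ \frac{\rho_j}{2\max\{|\dot v_j|,|\dot w_j|\}}\Bigr\}. \tag{3.2}$$

A *step* adds $\alpha(\hat p,\hat q,1,\dot v,\dot w)$ to $(P,Q,\tau,v,w)$. It keeps $v$ and $w$ positive and $(P,Q)/\tau$ in $\mathcal A$.

**Lemma 3** *A step changes $F$ by at most $\frac32n\alpha-\frac18\alpha E$.*

*Proof.* Since the gap is affine, $P^TQ/\tau$ changes by $\alpha\hat p^T\hat q$. Fix $j$ and drop the subscript. Put $h=g(w)-\bar v=g(v)-\bar w$. Then

$$\dot v+\dot w=2h+\epsilon,$$

where the errors satisfy $\sum_jV_jW_j\epsilon_j^2\le1$ by (3.1). The first-order contribution of $j$ to the change, divided by $\alpha VW$, is

$$\begin{aligned}(\bar v+\dot v)(\bar w+\dot w)-g(v)\dot v-g(w)\dot w&=\bar v\bar w+\dot v\dot w-h(\dot v+\dot w)\\&=\bar v\bar w-\tfrac12(\dot v^2+\dot w^2)+\tfrac12\epsilon(\dot v+\dot w)\\&\le\bar v\bar w-\tfrac14(\dot v^2+\dot w^2)+\tfrac12\epsilon^2 .\end{aligned}$$

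These contributions add up to at most $\alpha(n+\frac12-\frac14E)$. Along the step, $v_j$ and $w_j$ stay at least $\rho_j/2$, where $\psi'$ has Lipschitz constant $16/\rho_j^3$. As $\alpha\le\rho_j^3/64$, the remainder is at most $\alpha E/8$. □

We call a direction *acceptable* if $\alpha\ge2^{-15}$ or $\alpha E\ge2^{-13}\kappa$.

**Lemma 4** *Suppose the state is settled and the direction is not acceptable. Then the minimum in (3.2) is attained by the second expression at a light index.*

*Proof.* Suppose that $\alpha=\rho_j^3/64<2^{-15}$. Then $\rho_j<1/8$, so $j$ is full and $v_j,w_j<4\rho_j$. Hence $\gamma=\min\{g(v_j),g(w_j)\}\ge3/(64\rho_j^2)\ge3$. As $\min\{\bar v_j,\bar w_j\}\le1$, we have $h\ge\gamma-1$, and so $\dot v_j+\dot w_j\ge2\gamma-3\ge\gamma$. Therefore

$$\alpha E\ge\frac{\rho_j^3}{64}\cdot\frac{\kappa\gamma^2}{2}\ge\frac{9\kappa}{2^{19}\rho_j}>2^{-13}\kappa .$$

If the second expression attains the minimum at a full index, then $\alpha E\ge\kappa\rho_j^2/(4\alpha)\ge\kappa$. In either case the direction would be acceptable. □

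We call the light index of Lemma 4 the *blocking index*.

## 4 Algorithm

One phase is as follows.

**Algorithm A**

> Given $(x^0,s^0)\in\mathcal N(\mu)$ and $\beta$, initialize by (2.3).
>
> **while** $\tau<4\tau_0$ **do**
>
> > Compute a direction by (3.1).
> >
> > **if** it is acceptable, **then** take the step and settle the state,
> >
> > **else** refill the blocking index to $\eta_1$ (an *expansion*).
>
> **end while**
>
> Return the pair $(x,s)$ that corresponds to $(P,Q)/\tau$.

The state is settled whenever a direction is computed. An expansion plays the role of an addition in the inner iteration of [15]. Under (I), no expansion occurs.

## 5 Convergence

**Lemma 5** *Algorithm A returns a pair in $\mathcal N(\mu/2)$. The number of steps and rescalings is $O(n^{2/3})$ under (I) and $\tilde O(\sqrt n)$ under (II). Under (II), the old values $\eta_j$ of all refills made in settling add up to $\tilde O(\sqrt n)$.*

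*Proof.* Consider $P_j-v_jV_j-\sum\alpha V_j\bar v_j$, where the sum runs over the steps taken so far. This quantity starts at no less than $\ell U$, and steps and rescalings leave it unchanged. Each of the at most $\ell$ refills of $j$ lowers it by at most $U$. The same argument applies to $Q_j$. Thus

$$P_j\ge v_jV_j+\sum\alpha V_j\bar v_j,\qquad Q_j\ge w_jW_j+\sum\alpha W_j\bar w_j . \tag{5.1}$$

In particular, $P,Q>0$ and $F\ge0$. By Lemma 3,

$$F\le8n\tau_0+\tfrac32n(\tau-\tau_0)\le14n\tau_0 . \tag{5.2}$$

Moreover, the decreases in Lemma 1 and the terms $\alpha E/8$ add up to at most $14n\tau_0$.

There are $O(\tau_0)$ steps with $\alpha\ge2^{-15}$. The other steps and the rescalings number $O(n\tau_0/\kappa)$. The stated sum of the $\eta_j$ is $O(n\tau_0/U^2)$. Substituting the parameters gives the three bounds. There are at most $n$ expansions, so the algorithm terminates.

In each step $(V_j\bar v_j)(W_j\bar w_j)=1$. By (5.1) and the Cauchy–Schwarz inequality, $P_jQ_j\ge(\tau-\tau_0)^2$. At termination, the pair $(p,q)=(P,Q)/\tau$ therefore has $p_jq_j\ge9/16$. By (5.2), it also has $p^Tq\le F/\tau\le2n+9n/8<4n$. □

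**Lemma 6** *Throughout the phase, the numbers $\eta_j$, $1/\eta_j$, $1/\alpha$ and $\|r-p^0-Hq^0\|_*$ are at most $n^{O(1)}$, with an absolute exponent. Each $d_j$ changes by a factor of at most $n^{O(1)}$, up or down, from one phase to the next.*

*Proof.* By (5.2) and $V_jW_j\ge1$, we have $v_j,w_j\ge n^{-O(1)}$. By (2.2),

$$(q^0)^TP+(p^0)^TQ=P^TQ/\tau+\tau(p^0)^Tq^0=O(n\tau_0),$$

so $P_j,Q_j=O(n\tau_0)$. Now (5.1) bounds $V_j$ and $W_j$ from above, and $V_jW_j\ge1$ bounds them from below. This bounds $\eta_j$, $1/\eta_j$, $r$, $\bar v$ and $\bar w$. Applying Lemma 2 to the direction and $(p^0,q^0)$ bounds the direction, and hence $1/\alpha$. The final pair has $p_j,q_j=O(n)$ and $p_jq_j\ge1/2$, which gives the last claim. □

## 6 Active Set Strategy

In this section we use the parameters (I) and put $\theta=\eta_0^2=n^{-2/3}$. For a scaling $d>0$, let $a_j=d_jA_j$ and

$$G(J)=\sum_{j\in J}a_ja_j^T,\qquad G=G(\{1,\dots,n\}),\qquad\Gamma_J=\theta G+(1-\theta)G(J).$$

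We call $\beta$ *admissible* for $d$ if

$$|\beta|\le m+C_0n^{2/3}\ln n\qquad\text{and}\qquad G(\beta)\succeq\tfrac{\theta}{2}G, \tag{6.1}$$

where $C_0$ is a large absolute constant. We call it *nearly admissible* if (6.1) holds with $\theta/32$ in place of $\theta/2$. An admissible set remains nearly admissible when each $d_j$ changes by a factor in $[1/2,2]$.

Given such a set, one factorization finds a basis $B\subseteq\beta$. With $T=\bar A_B^{-1}\bar A_{\beta\setminus B}$, we have $G(\beta)=\bar A_B(I+TT^T)\bar A_B^T$. The matrix $I+T^TT$ has order $\tilde O(n^{2/3})$. We form it, column by column, with $\tilde O(n^{2/3})$ basis operations and invert it with $\tilde O(n^2)$ arithmetic. By the Woodbury formula, a product with $G(\beta)^{-1}$ then costs $O(1)$ basis operations and $\tilde O(n^{4/3})$ arithmetic.

**Lemma 7** *If $\beta$ is admissible, Algorithm A can be carried out with one factorization, $\tilde O(n^{2/3})$ basis operations and $\tilde O(n^2)$ further arithmetic.*

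*Proof.* Let $\Xi$ be the diagonal matrix with entries $1/\eta_j$ on $\beta$ and $\eta_j$ elsewhere. In terms of the differences $\delta x,\delta s$ from the scaled initial pair, the equation $p+Hq=r$ reads

$$\delta x+\Xi\,\delta s=z,\qquad\bar A\,\delta x=0,\qquad\delta s=\bar A^Tu,$$

for a known $z$ with $\|z\|\le n^{O(1)}$. Thus $\bar A\Xi\bar A^Tu=\bar Az$.

Initially this matrix is $\Gamma^0=\bar A\Xi^0\bar A^T=\eta_0^{-1}\Gamma_\beta$, and $G(\beta)\preceq\Gamma_\beta\preceq3G(\beta)$. For any fixed $C$, a run of $O(\ln n)$ Richardson iterations preconditioned by $G(\beta)$ defines a symmetric matrix $Z$ with

$$(1-n^{-C})\Gamma^0\preceq Z^{-1}\preceq(1+n^{-C})\Gamma^0 .$$

By Lemma 6 we can choose $C$ so that, throughout the phase, $Z^{-1}+\bar A(\Xi-\Xi^0)\bar A^T$ is within a factor $2$ of $\bar A\Xi\bar A^T$.

By Lemma 5, $\Xi$ undergoes $O(n^{2/3})$ changes, each in a single entry. We apply the inverse of this approximation by the Woodbury formula and maintain the inverse of its small core matrix. Each change costs at most one product with $Z$ and $\tilde O(n^{4/3})$ arithmetic. With this preconditioner, $O(\ln n)$ iterations compute $u$ to any prescribed inverse polynomial accuracy in the norm of $\bar A\Xi\bar A^T$.

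Set $\delta s=\bar A^Tu$ and $\delta x=z-\Xi\,\delta s$. Then subtract $\bar A_\beta^TG(\beta)^{-1}\bar A\,\delta x$ from the components of $\delta x$ in $\beta$. This restores $\bar A\,\delta x=0$ exactly. Since $\bar A\Xi\bar A^T\preceq n^{O(1)}G(\beta)$, the correction is small enough for (3.1).

Each of the $O(n^{2/3})$ directions thus costs $\tilde O(1)$ basis operations and $\tilde O(n^{4/3})$ arithmetic. □

It remains to renew the active set without computing the tableau. Define

$$\lambda_j(J)=\frac{\det\Gamma_{J\setminus\{j\}}}{\det\Gamma_{J\cup\{j\}}}=\frac1{1+(1-\theta)a_j^T\Gamma_{J\setminus\{j\}}^{-1}a_j}\in[\theta,1].$$

This number is nondecreasing in $J$ and does not depend on whether $j\in J$. Put $\zeta=1/\ln n$. An *estimate* of $\lambda_j(J)$ is a number in $[(1-\zeta)\lambda_j(J),\lambda_j(J)]$.

**Lemma 8** *Given a nearly admissible $\beta$, prepared as above, and any $J$, we can estimate all $\lambda_j(J)$ with $\tilde O(n^{2/3})$ basis operations and $\tilde O(n^2)$ arithmetic. The probability of failure is at most $n^{-12}$.*

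*Proof.* Let $c_j=1$ on $J$ and $c_j=\theta$ elsewhere. Let $\Pi$ be the orthogonal projection onto the row space of the matrix with columns $\sqrt{c_j}a_j$. Then $\Pi_{jj}=c_ja_j^T\Gamma_J^{-1}a_j$, and

$$\begin{aligned}\lambda_j(J)&=\theta+(1-\theta)(1-\Pi_{jj})&&(j\in J),\\ \theta/\lambda_j(J)&=\theta+(1-\theta)\Pi_{jj}&&(j\notin J).\end{aligned} \tag{6.2}$$

For a standard Gaussian vector $z$, the numbers $(\Pi z)_j$ and $(z-\Pi z)_j$ are centered Gaussians with variances $\Pi_{jj}$ and $1-\Pi_{jj}$. As in [13], $O(\zeta^{-2}\ln n)$ samples determine these variances to relative error $\zeta/4$. Because of the term $\theta$ in (6.2), it suffices to compute $\Pi z$ to inverse polynomial accuracy.

This requires one solve with $\Gamma_J$. We have $\theta G(\beta)\preceq\Gamma_J\preceq(32/\theta)G(\beta)$. Conjugate gradients preconditioned by $G(\beta)$ therefore need $O(\theta^{-1}\ln n)$ iterations. □

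**Algorithm B** (renewal of the active set)

> 1. Set $J=\{1,\dots,n\}$.
> 2. Repeat $\lceil\frac13\ln^3n\rceil$ times:
>    * Compute estimates $\tilde\lambda_j$ of $\lambda_j(J)$.
>    * Put each $j\in J$ into a set $\mathcal C$, independently, with probability $1-\exp(-\zeta^2\tilde\lambda_j)$.
>    * Compute estimates $\tilde\lambda'_j$ of $\lambda_j(J\setminus\mathcal C)$.
>    * Remove from $J$ each $j\in\mathcal C$ with $\tilde\lambda'_j\ge(1-3\zeta)\tilde\lambda_j$.
> 3. Compute new estimates $\tilde\lambda_j$. Form $\beta'$ from $J$ by adding each $j\notin J$, independently, with probability $\min\{1,C_1\theta\ln n/\tilde\lambda_j\}$, where $C_1$ is a large constant.
> 4. If $\beta'$ satisfies the size bound in (6.1), return it. Otherwise go to 1.

In the analysis we replace any failed estimate by the true value. By Lemma 8, this alters the process only with negligible probability. Let

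$$Y(J)=\theta\operatorname{tr}(\Gamma_J^{-1}G),\qquad X(J)=\sum_{j\in J}\lambda_j(J)=|J|-m+Y(J), \tag{6.3}$$

where the last equality follows from (6.2). Deleting indices from $J$ can only increase $Y$.

**Lemma 9** *If one round of Step 2 takes $J$ to $J'$, then*

$$\mathbb E\,Y(J')\le e^{\zeta^2/(1-3\zeta)}Y(J),\qquad\mathbb E\,|J\setminus J'|\ge\zeta^2(1-2\zeta)X(J).$$

*Proof.* For every index set $I$, the Sherman–Morrison formula gives

$$\sum_{j\in I}\lambda_j(I)\bigl(Y(I\setminus\{j\})-Y(I)\bigr)=\theta\operatorname{tr}\bigl(\Gamma_I^{-1}G\,\Gamma_I^{-1}(1-\theta)G(I)\bigr)\le Y(I). \tag{6.4}$$

Give each $j\in J$ an exponential clock of rate $\zeta^2\tilde\lambda_j$, and let $\mathcal C$ consist of those that ring by time $1$. Define a comparison process with $I_0=J$: when $j$ rings at time $t$, delete it if $\lambda_j(I_t)\ge(1-3\zeta)\tilde\lambda_j$.

Since $I_t\supseteq J\setminus\mathcal C$, this process deletes every index that the algorithm removes. Hence $Y(J')\le Y(I_1)$. Its deletion rate for $j$ is at most $\zeta^2\lambda_j(I_t)/(1-3\zeta)$. By (6.4), $\mathbb E\,Y(I_t)$ grows at relative rate at most $\zeta^2/(1-3\zeta)$. This proves the first inequality.

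For the second, let $u_j=\lambda_j(J)-\lambda_j(J\setminus\mathcal C)\ge0$. By (6.3),

$$\sum_{j\in J}u_j\le X(J)-X(J\setminus\mathcal C)\le|\mathcal C| .$$

An index $j\in\mathcal C$ escapes removal only if $u_j>2\zeta\lambda_j(J)$. This event is independent of whether $j\in\mathcal C$. By Markov's inequality, the expected number of escapes is at most

$$\sum_{j\in J}\zeta^2\lambda_j(J)\,\frac{\mathbb Eu_j}{2\zeta\lambda_j(J)}\le\frac\zeta2\,\mathbb E|\mathcal C| .$$

Finally, $\mathbb E|\mathcal C|\ge(1-\zeta^2)(1-\zeta)\zeta^2X(J)$. □

**Lemma 10** *From a nearly admissible set, Algorithm B produces an admissible set with one factorization, $\tilde O(n^{2/3})$ basis operations and $\tilde O(n^2)$ arithmetic. The probability of failure is at most $n^{-10}$.*

*Proof.* Initially $Y=\theta m$ and $X\le n$. By Lemma 9 and (6.3), after $i$ rounds

$$\mathbb EY\le\theta n\,e^{i\zeta^2/(1-3\zeta)},\qquad\mathbb EX\le n\,e^{-i\zeta^2(1-2\zeta)}+\theta n\,e^{i\zeta^2/(1-3\zeta)} .$$

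At the end of Step 2, $i\zeta^2=\frac13\ln n+o(1)$, so both expectations are $O(n^{2/3})$.

By (6.2), $\sum_{j\notin J}\theta/\lambda_j(J)\le\theta n+Y$. Also $|\beta'|-m\le X+|\beta'\setminus J|$. The right side is nonnegative and has expectation $O(n^{2/3}\ln n)$. For large $C_0$, each attempt passes Step 4 with probability at least $1/2$, so $O(\ln n)$ attempts suffice.

For the spectral bound we use the leverage sampling theorem [3, 13]. Suppose $\Sigma=\sum_jz_jz_j^T\succ0$, and each $j$ is kept independently with probability $\pi_j\ge\min\{1,C_1z_j^T\Sigma^{-1}z_j\ln n\}$. Then $\sum_{\rm kept}z_jz_j^T/\pi_j\succeq\Sigma/2$ with probability at least $1-n^{-12}$.

Apply this to $z_j=\sqrt{c_j}a_j$, with $\pi_j=1$ on $J$. For $j\notin J$, (6.2) gives $\theta/\tilde\lambda_j\ge\max\{\theta,\Pi_{jj}\}$. The hypothesis therefore holds, and also $c_j/\pi_j\le1$. Hence $G(\beta')\succeq\Gamma_J/2\succeq\theta G/2$. The cost follows from Lemma 8. □

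We can now state the first theorem.

**Theorem 1** *Let a pair in $\mathcal N(\mu)$ be given, with scaling $D$. Let a basis $B$, with complement $N$, and a number $\chi\ge\max\{2,\|(A_BD_B)^{-1}A_ND_N\|\}$ also be given. With probability at least $1-(t+\ln\chi)n^{-9}$, a pair in $\mathcal N(2^{-t}\mu)$ is computed with*

* *$O(t\ln n+\ln\chi)$ factorizations,*
* *$\tilde O\bigl(n^{2/3}(t+\ln\chi)\bigr)$ basis operations, and*
* *$\tilde O\bigl(n^2(t+\ln\chi)\bigr)$ further arithmetic.*

*Proof.* If $d_j$ is divided by $\chi$ for $j\in N$, then $G\preceq2G(B)$ and $B$ is admissible. We return to the true scaling in $O(\ln\chi)$ moves, each changing every $d_j$ by a factor of at most $2$, and call Algorithm B after each move. We then run a phase by Lemma 7. By Lemma 6, $O(\ln n)$ further moves reach the scaling of the next phase. Lemma 10 bounds the cost and the failure probability of each move. □

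## 7 A Special Active Set Strategy

We now use the parameters (II) and let $\beta$ be a basis $B$, with complement $N$. Put $M=\bar A_B^{-1}\bar A_N$. Then $\mathcal A$ is described by

$$q-q^0=K(p-p^0),\qquad K=\begin{pmatrix}0&-M\\M^T&0\end{pmatrix}.$$

A product with $K$ costs $O(1)$ basis operations. Define the *deficiency* of $B$ by

$$\delta=\max_{B'}\ \ln\frac{|\det\bar A_{B'}|}{|\det\bar A_B|}\ \ge0,$$

where $B'$ ranges over all bases. With $\tilde M=H_B^{1/2}MH_N^{1/2}$, put

$$f(\eta)=\ln\det(I+HK)=\ln\det(I+\tilde M\tilde M^T).$$

The Cauchy–Binet formula, applied to $(I\ \ \tilde M)$, gives

$$e^{f(\eta)}=\sum_{B'}\Bigl(\frac{\det\bar A_{B'}}{\det\bar A_B}\Bigr)^2\prod_{j\in B\triangle B'}\eta_j .$$

Consequently

$$0\le\frac{\partial f}{\partial\ln\eta_j}\le1,\qquad 0\le f(\eta)\le2\delta+\sum_j\ln(1+\eta_j). \tag{7.1}$$

The next lemma shows that an expansion either raises $f$ by a constant or is followed by a direction with large $E$.

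**Lemma 11** *A phase has $\tilde O(\sqrt n+\delta)$ expansions. If $\bar\eta_j$ is the largest value that $\eta_j$ takes in the phase, then $f(\bar\eta)=\tilde O(\sqrt n+\delta)$.*

*Proof.* Consider an expansion at $j$, and let $\alpha<2^{-15}$ be the rejected step length. Let $(p,q)$ and $(p',q')$ be the exact solutions of the equation in (3.1) before and after the expansion.

Before it, $v_j,w_j\ge1/2$, so $\bar v_j,\bar w_j\le4$ and $0\le p_j/V_j+q_j/U\le6$. By Lemma 4, one of $|p_j|/V_j$ and $|q_j|/U$ is at least $1/(4\alpha)-5$. Hence

$$p_jq_j<0,\qquad|q_j|\ge U/(5\alpha).$$

The $n-1$ equations with indices other than $j$ are the same before and after. Eliminate the other variables from them. Both solutions then lie on a line $q_j=z+Rp_j$, where

$$R=k^T\bigl[(H^{-1}+K)_{-j,-j}\bigr]^{-1}k\ge0$$

and $k$ is column $j$ of $K$ with its $j$th entry removed. The same elimination shows that, as a function of $\eta_j$, $e^f$ is proportional to $1+\eta_jR$.

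If $\eta_1R\ge2$, we call the expansion *large*. Since $\eta_j\le\eta_1/2$, a large expansion raises $f$ by at least $\ln(3/2)$.

Otherwise we call it *small*. The opposite signs of $p_j$ and $q_j$ give $|z|\ge|q_j|$. The new equation is $p'_j+\eta_1q'_j=0$, so

$$|q'_j|=\frac{|z|}{1+\eta_1R}\ge\frac U{15\alpha}.$$

The next direction thus has $|\dot w_j|\ge1/(15\alpha)-2\ge1/(20\alpha)$. As $j$ is now full, it has $E\ge\kappa/(400\alpha^2)$. If this direction is also rejected, its step length is less than $400\cdot2^{-13}\alpha^2<\alpha^2$. By Lemma 6, there can be only $O(\ln\ln n)$ small expansions in succession.

Let $e$ be the number of expansions, $e_1$ the number of large ones, and $\sigma=\tilde O(\sqrt n)$ the number of steps. We have shown that $e=O(\ln\ln n)\,(e_1+\sigma+1)$. Since $\eta_1\le1/\ln n$,

$$\eta_1e\le0.1\,(e_1+\sigma+1). \tag{7.2}$$

Let $\Phi$ be the initial value of $\sum_j\ln(1+\eta_j)$ plus the sum of all its increases. The initial value is at most $\sqrt n$. A refill in settling adds at most the old $\eta_j$, a rescaling at most $\ln4$, and an expansion at most $\eta_1$. By Lemma 5,

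$$\Phi\le\tilde O(\sqrt n)+\eta_1e .$$

Only rescalings can lower $f$, each by at most $\ln4$. So (7.1) yields

$$e_1\ln(3/2)\le2\delta+\Phi+\tilde O(\sqrt n).$$

Together with (7.2), this gives $e_1=\tilde O(\sqrt n+\delta)$, and hence the same bound for $e$ and $\Phi$. Finally, $f(\bar\eta)\le2\delta+\Phi$. □

To compute directions, we keep a low-rank model $\hat M$ of $M$, which is zero at the start of the phase. Let $\hat K$ be formed from $\hat M$ as $K$ is from $M$. With $u=H^{-1/2}(\hat p-p^0)$, condition (3.1) asks for a residual of Euclidean norm at most $1$ in

$$(I+H^{1/2}KH^{1/2})\,u=H^{-1/2}(r-p^0-Hq^0).$$

We start from $u=0$. Given the current residual $z$, we compute

$$u'=(I+H^{1/2}\hat KH^{1/2})^{-1}z .$$

Since $\hat K$ is skew-symmetric, $\|u'\|\le\|z\|$. The residual of $u+u'$ is $-H^{1/2}(K-\hat K)H^{1/2}u'$. If its norm is at most $\|z\|/2$, we replace $u$ by $u+u'$.

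Otherwise, let $\mathcal E=M-\hat M$. One of the two blocks of this residual yields vectors $\xi\in R^B$ and $\nu\in R^N$ with

$$\|H_B^{-1/2}\xi\|=\|H_N^{-1/2}\nu\|=1,\qquad\xi^T\mathcal E\nu>\tfrac12 . \tag{7.3}$$

We then make the rank-one change

$$\hat M\leftarrow\hat M+\frac{\mathcal E\nu\,\xi^T\mathcal E}{\xi^T\mathcal E\nu} \tag{7.4}$$

and try again. The model is retained when $\eta$ changes.

**Lemma 12** *A phase makes $O(f(\bar\eta))$ changes of type (7.4).*

*Proof.* Suppose that there are $k$ changes, with vectors $\xi_i$ and $\nu_i$. The updates perform Gaussian elimination on the $k\times k$ matrix $(\xi_i^TM\nu_l)$, and the pivots are the numbers $\xi^T\mathcal E\nu$ in (7.3). The determinant of this matrix therefore exceeds $2^{-k}$.

Let $\bar H=\operatorname{diag}(\bar\eta)$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bar H_B^{1/2}M\bar H_N^{1/2}$. Since $\eta\le\bar\eta$ at all times, the vectors $\bar H_B^{-1/2}\xi_i$ and $\bar H_N^{-1/2}\nu_i$ have norm at most $1$. By Hadamard's inequality, the determinant is at most $\sigma_1\cdots\sigma_k$. Thus

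$$k\ln4\le\sum_{i\le k}\ln(16\sigma_i^2)\le\sum_i\ln(1+16\sigma_i^2)\le16f(\bar\eta).\qquad\square$$

Let $\Delta$ be the largest ratio $|\det A_{B'}|/|\det A_B|$ over pairs of bases. The *greedy basis* is obtained by a factorization in the order of decreasing $d_j$. On the central path this is the order of increasing dual slack, as in Section 7 of [15].

**Theorem 2** *Given a pair in $\mathcal N(\mu)$ and a basis of deficiency $\delta$, a pair in $\mathcal N(\mu/2)$ is computed deterministically with one factorization, $\tilde O(\sqrt n+\delta)$ basis operations and $\tilde O\bigl(n(\sqrt n+\delta)^2\bigr)$ further arithmetic. The greedy basis has $\delta\le\ln\Delta$.*

*Proof.* By Lemmas 5 and 11, there are $\tilde O(\sqrt n+\delta)$ directions. By Lemma 6, each needs $O(\ln n)$ successful updates of $u$. By Lemmas 11 and 12, there are $k=\tilde O(\sqrt n+\delta)$ unsuccessful ones in the whole phase. Each attempt uses $O(1)$ basis operations.

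Write $\hat K=L\Omega L^T$, where $L$ has at most $2k$ columns and $\Omega$ is skew-symmetric and orthogonal. We maintain the inverse of the Woodbury core $\Omega^{-1}+L^THL$. An attempt, including (7.4), then costs $O(n(k+1))$ arithmetic. A change of one $\eta_j$ is a rank-one change of the core and costs $O(k^2+1)$. There are $\tilde O(n)$ such changes. This proves the arithmetic bound.

The greedy algorithm maximizes $\prod_{j\in B}d_j$ over the bases of a matroid. Hence $\delta\le\ln\Delta$. □

**Remark 7.1** If $\ln\Delta=\tilde O(\sqrt n)$, then $t$ phases take $t$ factorizations, $\tilde O(\sqrt n\,t)$ basis operations and $\tilde O(n^2t)$ further arithmetic. This covers all unimodular matrices, for which $\Delta=1$.

**Remark 7.2** For every $A$ and every scaling, a basis of maximum volume has $\delta=0$. Finding one is NP-hard in general [11], and $\ln\Delta$ may exceed $m$. Theorem 1 needs no information about volumes.

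## 8 Conclusion

We have shown that the basis factorization techniques of the simplex method suffice to run an interior point method with a sublinear number of solves per phase. For an arbitrary matrix, a basis and $\tilde O(n^{2/3})$ additional constraints give a randomized method with $\tilde O(n^{2/3})$ solves per phase after the start-up. When $\ln\Delta=\tilde O(\sqrt n)$, the greedy basis need be changed only once per phase, and $\tilde O(\sqrt n)$ solves and rank-one changes suffice. We have not proved that either exponent is optimal. It remains open whether $\tilde O(\sqrt n)$ solves suffice for every matrix when the choice of bases is counted. Finite-precision analysis and numerical experiments are also left for future work.
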